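\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\Ncl}{\mathcal N}
\newcommand{\Hcl}{\mathcal H}
\newcommand{\Scl}{\mathcal S}
\newcommand{\Rcl}{\mathcal R}
\newcommand{\KK}{\mathbb K}
\newcommand{\E}{\mathbf E}
\newcommand{\lm}{\lambda}
\newcommand{\mb}{\bar m}
\newcommand{\rn}[1]{\|#1\|_{2,\infty}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Learning from scattered kernel values]{Learning regression functions of
low smoothness from scattered and noisy entries of the Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

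\begin{document}

\begin{abstract}
Plain Nystr\"om subsampling reads whole columns of the Gram matrix. We show
that the same number of entries, up to logarithms, suffices when they are
scattered at random, and we quantify the effect of noise in these entries. The
basis is a completion theorem in the operator norm for arbitrary positive
semidefinite matrices. Its sample size is linear in the effective dimension,
and it needs no assumption on rank, spectral gaps or condition number. Without
an assumption on coherence it recovers all but a small fraction of the rows.
We use it to determine, up to logarithms, the minimax learning rates in the
misspecified case over all methods that select kernel values non-adaptively.
When the kernel values are scarce or noisy, one regularization parameter,
computed without the labels, is optimal for all source conditions of low
smoothness.
\end{abstract}

\maketitle

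\section{Introduction}

In least squares regression one observes pairs $(x_i,y_i)$, drawn independently
from an unknown distribution $\rho$ on $X\times\mathbb R$, and predicts the
regression function $f_\rho(x)=\E(y|x)$ at a new input. Kernel ridge regression
(KRR) uses $n$ inputs only through the Gram matrix
$\KK=(K(x_i,x_j))_{i,j=1}^n$ of a kernel $K$. We are concerned with the
misspecified case, in which $f_\rho$ may lie outside the reproducing kernel
Hilbert space $\Hcl_K$. Its smoothness is then described by an index function
$\varphi$, for instance $\varphi(t)=t^r$ with $0<r\le1/2$.

Plain Nystr\"om subsampling reads $m$ random columns of $\KK$. This is enough
for the regularization parameter $\lm$ once $m$ exceeds $\Ncl_\infty(\lm)$, a
uniform version of the effective dimension $\Ncl(\lm)$, by a logarithmic
factor \cite{Bach,RCR}. Lu, Math\'e and Pereverzyev Jr.\ \cite{LMP} studied the
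method in the misspecified case. They found that a single parameter, the
solution $\lm_0$ of $\Ncl(\lm)=n\lm$, optimizes their error bound for all
$\varphi$, and gives the error $\varphi(\lm_0)$. For $r<1/2$ faster rates are
known, with smaller parameters that depend on $r$; see \cite{FS,LRRC,ZLLL} for
the full matrix and \cite{WW} for random projections.

Two questions remain. Is the single parameter a feature of the error bound, or
of learning from a part of the Gram matrix? And are whole columns of exact
values needed? When similarities come from a network, from experiments or from
human judgement, the available pairs are scattered and the values are noisy.

We answer both questions. Suppose that each entry of $\KK$ is seen with
probability $m/n$, with a centered error of size at most $\eta\le1$. If
$\Ncl(\lm)\le\lm^{-s}$ and $\Ncl_\infty(\lm)\le\lm^{\gamma-1}$, then our
estimator has mean squared error of order
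\begin{equation}\label{eq:rate}
 n^{-\frac{2r}{2r+s}}+m^{-\frac{2r}{\beta}}+\Bigl(\frac{\eta^2}{m}\Bigr)^{r},
\end{equation}
up to logarithms. Here $\beta=1-\gamma$ in general, and
$\beta=\min\{1-\gamma,2r+s\}$ for bounded $f_\rho$. No non-adaptive choice of
$m$ kernel values per prediction does better. Moreover, at the subsample size
used in \cite{LMP} the error $\varphi(\lm_0)$ is optimal in this sense, for
every $\varphi$.

The lower bounds are elementary. They complement those of \cite{CMS,FWY}, which
concern exact values chosen adaptively. The difficulty lies in the upper bound,
which requires recovering $\KK/n$ to accuracy $\lm$ in the operator norm.
Rescaling the observed entries, with or without a spectral threshold, gives
accuracy $m^{-1/2}$ \cite{AMS,Chat}. The optimal parameter $n^{-1/(2r+s)}$ is at
most $n^{-1/2}$, so this bound gives no saving in the misspecified case.

The theory of matrix completion does not seem to cover the problem either. For
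incoherent matrices of exact rank $d$, about $d\log^2n$ exact entries per row
suffice \cite{Chen}. But Gram matrices usually have full rank, and their leading
part is badly conditioned. The stable methods of \cite{CCFMY,HW} need at least
$d^2$ entries per row, in \cite{CCFMY} times a power of the condition number.
The bounds of \cite{ChenLi,KLT} involve the size of the entries even when there
is no noise. The closest result is by Kelner, Li, Liu, Sidford and Tian
\cite{KLLST}. They complete $99\%$ of the rows and columns of any matrix of rank
$d$ from about $d$ entries per row, and all of an incoherent one from
$d^{2+o(1)}$ entries per row; a perturbation is amplified by about $d^{3/2}$ in
the Frobenius norm. We know of no earlier result that gives the Nystr\"om
guarantee for scattered entries.

Our method combines known ideas. Repeated soft thresholding is from \cite{MHT}.
Jain and Netrapalli \cite{JN} iterate with fresh samples and expand eigenvectors
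in powers of the sampling error. The control of row norms together with entries
is from \cite{Chen}, and the argument of leaving out one row follows
\cite{AFWZ}. Rows of large leverage are downweighted in \cite{CLM}, and
exchangeability is used for prediction in \cite{FW}. The new points are that
soft thresholding restores all three norms of the error with an absolute
constant (Lemma~\ref{lem:thr}), and that this accuracy suffices to find the
weights during the iteration (Lemma~\ref{lem:score}).

Section~\ref{sec:setting} describes the estimator and the assumptions.
Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs}
contains the proofs.

\section{KRR with scattered subsampling}\label{sec:setting}

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent with law $\rho$, where $n\ge3$.
The label $y_n$ is hidden, and the task is to estimate $f_\rho(x_n)$. The
learner has access to the inputs only through entries of a symmetric matrix
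$\KK+\Xi$, where $\Xi$ contains the errors. We write
\[
 A=\KK/n,\qquad \tilde A=(\KK+\Xi)/n .
\]

\subsection{Scattered subsampling}

Let $1\le m\le n$. The learner sees the diagonal of $\tilde A$, and each pair of
off-diagonal entries independently with probability $p=m/n$. This selection is
independent of the data.

Fix an integer $R\ge\log_2n$ and define $q$ by $(1-q)^R=1-p$, so that
$q\ge p/R$. Assign to each observed pair a random subset of $\{1,\dots,R\}$,
which includes each number independently with probability $q$ and is
conditioned to be nonempty. This produces $R$ independent batches, each
containing every pair independently with probability $q$. The map $\Scl_k$ keeps
the diagonal of a matrix, divides the entries of batch $k$ by $q$, and sets the
other entries to zero. Put
\[
 \mb=c_0\,m/R^2,\qquad \tau=\mb/n .
\]
The small constant $c_0$, and the large constants $b$ and $c_1$ below, are
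absolute and are fixed in Section~\ref{sec:proofs}. Typically $R\asymp\log n$,
so that $\mb\asymp m/\log^2n$.

\subsection{The estimator}

For a positive semidefinite matrix $M$ we use the scores
\[
 h_i(M)=b\,[M(M+bI)^{-1}]_{ii}.
\]
For a positive diagonal matrix $\Lambda$ we write
$G^\Lambda=\Lambda^{-1/2}G\Lambda^{-1/2}$. The matrix $G_+$ arises from a
symmetric $G$ by setting its negative eigenvalues to zero.

Start from $\Lambda_0=I$ and $\hat A_0=0$. For $k=1,\dots,R$ perform two steps.
\begin{enumerate}
\item With $\Lambda=\Lambda_{k-1}$ compute
$\hat h_i=h_i(\hat A_{k-1}^\Lambda)+(\tilde A-\hat A_{k-1})^\Lambda_{ii}$.
Obtain $\Lambda_k$ from $\Lambda_{k-1}$ by halving the $i$-th diagonal entry for
each $i$ with $\hat h_i\le3\tau/8$.
\item With $\Lambda=\Lambda_k$ define $\hat A_k$ by
\[
 \hat A_k^\Lambda=\bigl(\hat A_{k-1}^\Lambda
 +\Scl_k(\tilde A-\hat A_{k-1})^\Lambda-I\bigr)_+ .
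\]
\end{enumerate}
Round $k$ corresponds to the regularization parameter $\lm=2^{-k}$, and
$\Lambda_k\ge\lm I$. We call the index $i$ \emph{resolved} if
$(\Lambda_k)_{ii}=\lm$. With $S=\hat A_k(\hat A_k+\Lambda_k)^{-1}$ put
\begin{equation}\label{eq:est}
 \hat f_i^\lm=\frac1{1-S_{ii}}\sum_{j\ne i}S_{ij}y_j
 \quad\text{if $i$ is resolved and $S_{ii}\le\tfrac12$},
\end{equation}
and $\hat f_i^\lm=0$ otherwise. Our estimator is $\hat f_n^\lm$. Formula
\eqref{eq:est} is the prediction of KRR with the Gram matrix $n\hat A_k$,
trained on the points $j\ne i$ with weights $\lm/(\Lambda_k)_{jj}$.

\subsection{Assumptions}

\begin{ass}[kernel]\label{ass:kernel}
The kernel $K$ is continuous and positive semidefinite on a separable metric
space $X$, and $K(x,x)\le1$.
\end{ass}

Let $J_K\colon\Hcl_K\to L_2(X,\rho_X)$ be the inclusion, $T=J_K^*J_K$ and
$K_x=K(\cdot,x)$. The norm of $L_2(X,\rho_X)$ is $\|\cdot\|_\rho$. We set
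\[
 \Ncl(\lm)=\trace T(T+\lm I)^{-1},\qquad
 \Ncl_\infty(\lm)=\sup_x\,\langle K_x,(T+\lm I)^{-1}K_x\rangle_{\Hcl_K},
\]
so that $\Ncl(\lm)\le\Ncl_\infty(\lm)\le1/\lm$. The matrix versions are
\[
 \Ncl_A(\lm)=\trace A(A+\lm I)^{-1},\qquad
 \Ncl_{A,\infty}(\lm)=n\max_i\,[A(A+\lm I)^{-1}]_{ii}.
\]

\begin{ass}[noise]\label{ass:noise}
We have $\operatorname{Var}(y|x)\le\sigma^2$. Given all inputs and labels, the
errors $\Xi_{ij}$, $i\le j$, are independent, centered and bounded by $\eta$,
and the law of $\Xi_{ij}$ depends only on the unordered pair $\{x_i,x_j\}$.
\end{ass}

This includes exact values ($\eta=0$), randomized rounding, and random graphs
with edge probabilities $K(x_i,x_j)$ ($\eta=1$).

\begin{ass}[source condition]\label{ass:source}
We have $f_\rho=\varphi(J_KJ_K^*)v$ with $\|v\|_\rho\le1$. Here $\varphi$ is
continuous and increasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$,
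and $\varphi(t)/\sqrt t$ is nonincreasing.
\end{ass}

In particular $\varphi(t)^2\ge t$. The operator concavity assumed in \cite{LMP}
is not needed, and $f_\rho$ may be unbounded.

\section{Main results}\label{sec:results}

\subsection{Error bounds for scattered subsampling}

We call $\lm=2^{-k}$, $0\le k\le R$, \emph{admissible} if
\begin{equation}\label{eq:adm}
 \lm\ge16\,\eta/\sqrt{\mb}.
\end{equation}
The letter $c$ denotes constants that may change from line to line. They are
absolute unless stated otherwise. The first result concerns a fixed matrix.

\begin{theorem}\label{th:compl}
Let $\mb\ge1$. Let $\KK$ be any positive semidefinite $n\times n$ matrix with
diagonal entries at most one, and let $\Xi$ be any symmetric matrix with
\begin{equation}\label{eq:xi}
 \max_{i,j}|\Xi_{ij}|\le\eta,\qquad\|\Xi\|\le n\eta/\sqrt{\mb}.
\end{equation}
With probability at least $1-4^{-R}$ the following holds for all admissible
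$\lm=2^{-k}$.
\begin{enumerate}
\item[(a)] $-c_1\Lambda_k\le A-\hat A_k\le c_1\Lambda_k$. In particular, the
restriction of $A-\hat A_k$ to the resolved indices has norm at most $c_1\lm$.
\item[(b)] The fraction of unresolved indices is at most
$4bR\,\Ncl_A(\lm)/\mb$. All indices are resolved if
$\mb\ge4b\,\Ncl_{A,\infty}(\lm)$.
\item[(c)] The rank of $\hat A_k$ is at most the number of eigenvalues of $A$
above $\lm/2$, and $S_{ii}\le1/2$ for all $i$.
\end{enumerate}
\end{theorem}

Thus $cR^2(1+\Ncl_{A,\infty}(\lm))$ scattered entries per row give
$\|A-\hat A_k\|\le c_1\lm$, which is the guarantee of plain Nystr\"om
subsampling. Without any information on $\Ncl_{A,\infty}$, the same accuracy
holds outside a fraction $\epsilon$ of the rows with
$cR^3(1+\Ncl_A(\lm))/\epsilon$ entries per row.

\begin{xmpl}
Let $\KK$ have rank $d$, and let the projection onto its range have diagonal
entries at most $\mu d/n$. Then $\Ncl_{A,\infty}\le\mu d$. Suppose that the
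errors are independent, centered and bounded by $\eta>0$, so that \eqref{eq:xi}
holds with high probability (Section~\ref{sec:prob}). Take
$R\ge\log_2(\sqrt n/\eta)$ and $m\ge c\mu dR^2$. At the smallest admissible
$\lm$, parts (a) and (c) give a mean squared error per entry of at most
$c\eta^2dR^2/m$. The required sample size is linear in the rank, and the
condition number does not appear.
\end{xmpl}

The main error estimate for learning is as follows.

\begin{theorem}\label{th:learn}
Let Assumptions~\ref{ass:kernel}--\ref{ass:source} hold, let $\mb\ge1$, and let
$\lm$ be admissible. Then
\begin{equation}\label{eq:main}
 \E\bigl(\hat f_n^\lm-f_\rho(x_n)\bigr)^2\le c\Bigl(\varphi(\lm)^2
 +\sigma^2\frac{\Ncl(\lm)+\lm}{n}
 +\|f_\rho\|_\infty^2\frac{R\,\Ncl(\lm)}{\mb}\Bigr).
\end{equation}
The last term can be omitted, also for unbounded $f_\rho$, if
\begin{equation}\label{eq:ninf}
 \mb\ge12b\,\Ncl_\infty(\lm).
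\end{equation}
\end{theorem}

\subsection{Parameter choice}

Let $\hat\lm$ be the smallest admissible $\lm=2^{-k}$ for which all indices are
resolved and $\rank\hat A_k\le7n\lm$. Put $\hat\lm=1$ if there is none. This rule
uses $\eta$ and the observed kernel values. It uses neither the labels nor
$\varphi$, $\sigma$, $\Ncl$ or $\Ncl_\infty$.

\begin{cor}\label{cor:one}
Let Assumptions~\ref{ass:kernel}--\ref{ass:source} hold and let $\mb\ge1$. Let
$\lm_*$ be the smallest admissible $\lm$ that satisfies \eqref{eq:ninf} and
$n\lm\ge\max\{1,\Ncl(\lm)\}$, with $\lm_*=1$ if there is none. Then
\[
 \E\bigl(\hat f_n^{\hat\lm}-f_\rho(x_n)\bigr)^2\le c(1+\sigma^2)\,\varphi(\lm_*)^2 .
\]
\end{cor}

The condition $n\lm\ge\Ncl(\lm)$ says that $\lm\ge\lm_0$, the parameter of
\cite{LMP}.

\subsection{Minimax rates}

A \emph{non-adaptive method with budget $m$} selects a random set of entries,
independently of the data. In row $n$ it may select at most $m$ off-diagonal
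entries in expectation; the other rows are not restricted. Its output is any
function of the selected entries of $\KK+\Xi$, of the diagonal, and of
$y_1,\dots,y_{n-1}$. Plain Nystr\"om subsampling with $m$ centers and scattered
subsampling are such methods, and both read $O(nm)$ entries in total.

Let $0<s\le1$ and $0\le\gamma\le1-s$. We denote by $\Rcl$ the minimax mean
squared error of these methods over all problems that satisfy
Assumptions~\ref{ass:kernel}--\ref{ass:source} with $\sigma=1$ and
\begin{equation}\label{eq:class}
 \Ncl(\lm)\le\lm^{-s},\qquad\Ncl_\infty(\lm)\le\lm^{\gamma-1},\qquad0<\lm\le1.
\end{equation}
For $\gamma=0$ the second condition is void. For $\gamma>0$ it follows, up to a
constant, from the source condition on the kernel in \cite{LMP}. We write
$\Rcl_{\mathrm b}$ if in addition $|f_\rho|\le1$. The relation $u\approx v$
means $v/c\le u\le c\,v\log^cn$, with $c$ depending only on $s$ and $\gamma$.

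\begin{theorem}\label{th:minimax}
Let $1\le m\le n$, $0\le\eta\le1$ and
$\lm_m=\max\{m^{-1/(1-\gamma)},\,\eta/\sqrt m\}$.
\begin{enumerate}
\item[(a)] If $\lm_m\ge n^{-1/(1+s)}$, then $\Rcl\approx\varphi(\lm_m)^2$ for
every $\varphi$. One estimator attains this for all $\varphi$, $s$ and $\gamma$.
\item[(b)] Let $\varphi(t)=t^r$ with $0<r\le1/2$, and let $\Psi_\beta$ be the
expression \eqref{eq:rate}. Then
\[
 \Rcl\approx\Psi_{1-\gamma},\qquad
 \Rcl_{\mathrm b}\approx\Psi_{\min\{1-\gamma,\,2r+s\}} .
\]
\end{enumerate}
All upper bounds are attained with scattered subsampling.
\end{theorem}

\begin{remark}
If $\Ncl(\lm)\asymp\lm^{-s}$, then $\lm_0\asymp n^{-1/(1+s)}$. So part (a)
applies when the available kernel values do not resolve the kernel beyond
$\lm_0$. The subsample size of \cite{LMP} is $n^{(1-\gamma)/(1+s)}$, up to
logarithms, and lies on the boundary of this regime. For that budget the rate
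$\varphi(\lm_0)$ cannot be improved by more than logarithms.
\end{remark}

\subsection{Full data}

Let $m=n$ and $\eta=1$, so that all entries are seen, with noise of constant
size. Then $\lm_m=n^{-1/2}$ and Theorem~\ref{th:minimax}(a) always applies.
Hence $\Rcl\approx\varphi(n^{-1/2})^2$ in the whole misspecified range, whatever
$s$ and $\gamma$ are.

\subsection{Efficiency of subsampling}

A comparison of the three terms in \eqref{eq:rate} gives the following.

\begin{cor}
In the setting of Theorem~\ref{th:minimax}(b), a non-adaptive method can attain
the rate $n^{-2r/(2r+s)}$ if and only if
\[
 m\ge n^{\beta/(2r+s)}+\eta^2n^{2/(2r+s)},
\]
both up to logarithms, with $\beta$ as in \eqref{eq:rate}. For exact values, a
budget $m\le n^{1-\epsilon}$ suffices for some $\epsilon>0$ if and only if
$2r+s+\gamma>1$.
\end{cor}

\begin{xmpl}
Let $\Hcl_K$ be the Sobolev space $H^\nu([0,1]^d)$, $\nu>d/2$, and let $\rho_X$
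have a density bounded above and below. Then
$\Ncl_\infty(\lm)=O(\lm^{-d/(2\nu)})$, and $f_\rho\in H^a$ with $0<a\le\nu$
corresponds to $r=a/(2\nu)$. By Theorem~\ref{th:learn}, the rate
$n^{-2a/(2a+d)}$ is attained, with no logarithmic loss, from
$O(n^{1+d/(2a+d)}\log^2n)$ exact entries at random positions.
\end{xmpl}

These statements count kernel values, and the lower bounds count them per
prediction. The algorithm needs $R$ spectral decompositions of matrices that are
sparse plus low rank. We do not claim a subquadratic number of arithmetic
operations.

\section{Proofs}\label{sec:proofs}

\subsection{Soft thresholding as a regularization}

Throughout, $\tau\ge1/n$. Let $\rn G$ be the largest Euclidean norm of a row of
$G$, and put
\[
 [G]=\max\bigl\{\|G\|,\ \tau^{-1/2}\rn G\bigr\},\qquad
 \tn G=\max\bigl\{[G],\ \tau^{-1}\max_{i,j}|G_{ij}|\bigr\}.
\]
The Cauchy--Schwarz inequality gives
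\begin{equation}\label{eq:prod}
 \tn{G_1HG_2^\top}\le[G_1]\,\|H\|\,[G_2].
\end{equation}
We fix $c_1=216$ and $b=(64c_1)^2$. Since $b\ge1$, every $M\ge0$ satisfies
\begin{equation}\label{eq:lev}
 [M(M+I)^{-1}]_{ii}\le h_i(M)\le b\,[M(M+I)^{-1}]_{ii}.
\end{equation}

\begin{lemma}\label{lem:thr}
Let $M\ge0$ and $B=M^{1/2}(M+I)^{-1/2}$. Let $Z$ be symmetric with
\begin{equation}\label{eq:Z}
 \|Z\|\le\tfrac18,\qquad\sum_{j\ge0}[Z^jB]\le6 .
\end{equation}
Then $\hat M=(M+Z-I)_+$ satisfies $\tn{M-\hat M}\le c_1$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the diagonal matrix of the eigenvalues of $M+Z$ above one, and
let $U$ contain corresponding orthonormal eigenvectors. Thus
$\hat M=U(\Sigma-I)U^\top$. (If there are none, all terms containing $U$ vanish.)
The spectrum of $M+Z-\hat M$ lies in $[-1/8,1]$, so $\|M-\hat M\|\le9/8$.

Put $M'=M^{1/2}(M+I)^{1/2}$ and $F=M'-M-Z$. Then $M=BM'$, and $\|F\|\le1$
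because $0\le M'-M\le I/2$. The matrix
\[
 W=M'U\Sigma^{-1}=U+FU\Sigma^{-1}
\]
has norm at most $2$. The equation $(M+Z)U=U\Sigma$ reads
$U=BW+ZU\Sigma^{-1}$. Iterating it gives $U=\sum_{j\ge0}Z^jBW\Sigma^{-j}$.
Together with $M=B(M+I)B$ this yields
\[
 M-\hat M=\sum_{j,l\ge0}Z^jB\,H_{jl}\,(Z^lB)^\top,
\]
where
\[
 H_{00}=M+I-W(\Sigma-I)W^\top,\qquad
 H_{jl}=-W\Sigma^{-j-l}(\Sigma-I)W^\top\quad(j+l\ge1).
\]
For $j+l\ge1$ we have $\|H_{jl}\|\le4$. Furthermore,
\[
 W(\Sigma-I)W^\top-\hat M=FU(I-\Sigma^{-1})U^\top+U(I-\Sigma^{-1})U^\top F
 +FU(\Sigma^{-1}-\Sigma^{-2})U^\top F
\]
has norm at most $3$. Hence $\|H_{00}\|\le9/8+1+3<6$. By \eqref{eq:prod} and
\eqref{eq:Z} we get $\tn{M-\hat M}\le6\cdot6^2$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $M,\hat M\ge0$ and $E=M-\hat M$. If $h_i(M)\le\tau$ and $\tn E\le c_1$, then
\[
 |h_i(M)-h_i(\hat M)-E_{ii}|\le\tau/16 .
\]
\end{lemma}

\begin{proof}
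Put $u=M(M+bI)^{-1}e_i$ and $w=e_i-u=b(M+bI)^{-1}e_i$. Then
$\|u\|^2\le h_i(M)/b\le\tau/b$. Since $h_i(M)=b-b^2[(M+bI)^{-1}]_{ii}$, two
applications of the resolvent identity give
\[
 h_i(M)-h_i(\hat M)=w^\top Ew+(Ew)^\top(\hat M+bI)^{-1}Ew .
\]
Here $|w^\top Ew-E_{ii}|\le2c_1\tau/\sqrt b+c_1\tau/b$. Also
$\|Ew\|\le2c_1\sqrt\tau$, so the last term lies in $[0,4c_1^2\tau/b]$. The sum of
these bounds is at most $(1/32+5/4096)\tau$.
\end{proof}

\subsection{Probabilistic bounds}\label{sec:prob}

We use two forms of Bernstein's inequality. Let $\xi_j$ be independent and
centered with $\|\xi_j\|\le a$. If they lie in a Hilbert space and
$\sum\E\|\xi_j\|^2\le v$, then by \cite{Pin}
\begin{equation}\label{eq:bern}
 \mathbf P\Bigl(\Bigl\|\sum\xi_j\Bigr\|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2v+2at/3}\Bigr).
\end{equation}
If they are symmetric $n\times n$ matrices and $\|\sum\E\xi_j^2\|\le v$, the same
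holds with the factor $2n$ in place of $2$ \cite{Tropp}.

\begin{lemma}\label{lem:random}
There is an absolute constant $\epsilon>0$ with the following property. Let $B$
and $Z_0$ be fixed symmetric matrices with $[B]\le1$ and $\tn{Z_0}\le1/16$. Let
$Z_1=(z_{ij})$ be symmetric with zero diagonal and independent centered entries
above it, such that
\[
 |z_{ij}|\le\epsilon/R,\qquad\sum_j\E z_{ij}^2\le\epsilon/R .
\]
Then $Z=Z_0+Z_1$ satisfies \eqref{eq:Z} with probability at least $1-8^{-R}$.
\end{lemma}

\begin{proof}
Let $u_i=Z_1e_i$, and let $Z_1^{(i)}=Z_1-e_iu_i^\top-u_ie_i^\top$ be $Z_1$ with
row and column $i$ set to zero. Let $\zeta$ be one of $n$ equally spaced points
on the complex circle $|\zeta|=2$. Put
\[
 Y^{(i)}=\bigl(I-\zeta(Z_0+Z_1^{(i)})\bigr)^{-1}B
\]
if $\|Z_1^{(i)}\|\le1/16$, and $Y^{(i)}=0$ otherwise. This matrix is independent
of $u_i$. We apply the matrix inequality to $Z_1$, and \eqref{eq:bern}
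conditionally on $Y^{(i)}$. This shows that
\begin{equation}\label{eq:event}
 \|Z_1\|\le\tfrac1{16},\qquad
 \|u_i^\top Y^{(i)}\|\le\tfrac1{16}\rn{Y^{(i)}}\quad\text{for all $i$ and $\zeta$},
\end{equation}
except with probability $4n^2e^{-R/(768\epsilon)}$. As $n\le2^R$, this is at
most $8^{-R}$ for small $\epsilon$.

Assume \eqref{eq:event}. Then $\|Z\|\le1/8$, and $\|u_i\|$ and $\|Z_1^{(i)}\|$
are at most $1/16$. Put $Y=Y(\zeta)=(I-\zeta Z)^{-1}B$, and note that
$\|(I-\zeta Z)^{-1}\|\le4/3$. From
\[
 Y-Y^{(i)}=\zeta(I-\zeta Z)^{-1}(e_iu_i^\top+u_ie_i^\top)Y^{(i)}
\]
we get $\|Y-Y^{(i)}\|\le\frac13\rn{Y^{(i)}}$. Therefore
$\rn{Y^{(i)}}\le\frac32\rn Y$ and
\[
 \|u_i^\top Y\|\le\tfrac1{16}\bigl(1+\tfrac13\bigr)\rn{Y^{(i)}}\le\tfrac18\rn Y .
\]
The identity $Y=B+\zeta Z_0Y+\zeta Z_1Y$ now gives
\[
 \rn Y\le\sqrt\tau+2\cdot\frac{\sqrt\tau}{16}\cdot\frac43+\frac14\rn Y,
 \qquad\text{that is,}\qquad\rn Y\le\frac{14}9\sqrt\tau .
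\]
On the whole circle we have $\|Y\|\le4/3$ and $\|dY/d\zeta\|\le2/9$. Each point
of the circle is within arc length $2\pi/n\le2\pi\sqrt\tau$ of a chosen point.
Hence $[Y(\zeta)]\le3$ for all $|\zeta|=2$. Since $Y(\zeta)=\sum_j\zeta^jZ^jB$,
Cauchy's estimate gives $[Z^jB]\le3\cdot2^{-j}$.
\end{proof}

We take $c_0\le\epsilon/(2c_1+1)^2$, and decrease it further where indicated.
Two more bounds are needed for random inputs; in both, $\mb\ge1$.

First, under Assumption~\ref{ass:noise} and given the inputs, the matrix
inequality with $a=\eta$ and $v=n\eta^2$ shows that \eqref{eq:xi} fails with
probability at most $2ne^{-n/(3\mb)}$. This is at most $4^{-R}$ for small $c_0$.

Second, let $T'$ be the mean of $K_{x_j}\otimes K_{x_j}$ over $n'$ independent
inputs. For $0<\lm\le1$ and
$n'\ge c(1+\Ncl_\infty(\lm))\log(2/(\lm\delta))$ we have
\begin{equation}\label{eq:cov}
 -\tfrac14(T+\lm I)\le T'-T\le\tfrac14(T+\lm I)
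\end{equation}
with probability at least $1-\delta$; see \cite[Prop.~8]{RCR}. (The restriction
$\lm\le\|T\|$ made there is removed by appending an independent coordinate
$\pm\sqrt\lm$ to $K_x$.) Suppose that $\lm\ge2^{-R}$ satisfies \eqref{eq:ninf}.
Since $\mb R\le c_0n$, for small $c_0$ we may use \eqref{eq:cov} with
$\delta=4^{-R}$ and the $n-1$ inputs other than $x_i$.

The mean $T_n$ over all $n$ inputs has the same nonzero eigenvalues as $A$, and
\[
 n[A(A+\lm I)^{-1}]_{jj}=\langle K_{x_j},(T_n+\lm I)^{-1}K_{x_j}\rangle_{\Hcl_K}.
\]
By \eqref{eq:cov}, $T_n+\lm I\ge\frac38(T+\lm I)$, and $T_n$ is at most
$\frac54T+\frac\lm4I$ plus an operator of rank one. Consequently, given any one
input $x_i$, with probability at least $1-4^{-R}$,
\begin{equation}\label{eq:emp}
 \begin{gathered}
 \Ncl_{A,\infty}(\lm)\le3\Ncl_\infty(\lm),\\
 \text{$A$ has at most $1+6\Ncl(\lm)$ eigenvalues above $\lm/2$.}
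 \end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{th:compl}}

Let $\lm$ be admissible and $\Lambda\ge\lm I$. By \eqref{eq:adm} and
\eqref{eq:xi}, the matrix $(\tilde A-A)^\Lambda$ has norm at most $1/16$ and
entries at most $\sqrt{\mb}/(16n)$. Since $\mb\ge1$, it follows that
\begin{equation}\label{eq:noise}
 \tn{(\tilde A-A)^\Lambda}\le1/16 .
\end{equation}
Write $M_k=A^{\Lambda_k}$ and $\hat M_k=\hat A_k^{\Lambda_k}\ge0$. We show by
induction, as long as $2^{-k}$ is admissible, that
\begin{equation}\label{eq:inv}
 \max_ih_i(M_k)\le\tau,\qquad\tn{M_k-\hat M_k}\le c_1 .
\end{equation}
For $k=0$ this holds, because $h_i(A)\le A_{ii}$ and $|A_{ij}|\le1/n\le\tau$.

Assume \eqref{eq:inv} for $k-1$. Lemma~\ref{lem:score} and \eqref{eq:noise} give
$|\hat h_i-h_i(M_{k-1})|\le\tau/8$. Thus
\begin{equation}\label{eq:test}
 h_i(M_{k-1})\le\tau/2\ \text{ if entry $i$ is halved},\qquad
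 h_i(M_{k-1})>\tau/4\ \text{ otherwise}.
\end{equation}
If $M$ is the Gram matrix of vectors $\phi_j$, then
$h_i(M)=b\,\phi_i^\top(bI+\sum_j\phi_j\phi_j^\top)^{-1}\phi_i$. Passing from
$M_{k-1}$ to $M_k$ multiplies $\phi_j$ by $\sqrt2$ for the halved indices and
keeps the other vectors. The inverse matrix can only decrease. So the score of a
halved index at most doubles, and the other scores do not increase. This proves
the first part of \eqref{eq:inv}. By \eqref{eq:lev}, the matrix $B$ belonging to
$M_k$ then satisfies $[B]\le1$.

Let $\Lambda=\Lambda_k$ and $G=(\tilde A-\hat A_{k-1})^\Lambda$. The rescaling at
most doubles $\tn\cdot$, so $\tn G\le2c_1+1$. The second step of the algorithm
reads
\[
 \hat M_k=(M_k+Z_0+Z_1-I)_+,\qquad Z_0=(\tilde A-A)^\Lambda,\quad Z_1=\Scl_kG-G .
\]
Condition on the first $k-1$ batches. This fixes $\Lambda$, $B$, $Z_0$ and $G$.
The matrix $Z_1$ has zero diagonal and independent centered entries above it,
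with
\[
 |z_{ij}|\le(2c_1+1)\tau/q,\qquad\sum_j\E z_{ij}^2\le(2c_1+1)^2\tau/q .
\]
As $\tau/q\le c_0/R$, Lemmas~\ref{lem:random} and~\ref{lem:thr} give the second
part of \eqref{eq:inv}, except with probability $8^{-R}$. The total failure
probability is at most $R\,8^{-R}\le4^{-R}$.

Now let $\lm=2^{-k}$ be admissible. Part (a) follows from \eqref{eq:inv}.

For $j\le k$ we have $A^{1/2}\Lambda_j^{-1}A^{1/2}\le A/\lm$, so the eigenvalues
of $M_j$ are at most those of $A/\lm$. Hence $\sum_ih_i(M_j)\le b\,\Ncl_A(\lm)$
by \eqref{eq:lev}. By \eqref{eq:test}, in each round at most
$4b\,\Ncl_A(\lm)/\tau$ entries are not halved. This proves the first claim of
(b). For the second, suppose that all entries were halved in the first $j<k$
rounds. Then $M_j=2^jA$ and $h_i(M_j)\le b\,\Ncl_{A,\infty}(\lm)/n\le\tau/4$. By
\eqref{eq:test}, all entries are halved again.

By Weyl's inequality, $\rank\hat M_k$ is at most the number of eigenvalues of
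$M_k$ above $7/8$. This gives the first claim of (c). Finally, \eqref{eq:lev},
\eqref{eq:inv} and Lemma~\ref{lem:score} give
\[
 S_{ii}=[\hat M_k(\hat M_k+I)^{-1}]_{ii}\le h_i(\hat M_k)\le(c_1+2)\tau\le\tfrac12
\]
for small $c_0$. \qed

\subsection{Proofs of Theorem~\ref{th:learn} and Corollary~\ref{cor:one}}

The data are exchangeable, and the construction treats all indices alike. So the
risk equals $\E Q$, where
\[
 Q=\frac1n\sum_{i=1}^n\E_y(\hat f_i^\lm-f_i)^2,\qquad f_i=f_\rho(x_i),
\]
and $\E_y$ averages over the labels only. Let $\lm=2^{-k}$,
$D=(\lm\Lambda_k^{-1})^{1/2}\le I$ and $H=\hat M_k(\hat M_k+I)^{-1}$. Then
$S=D^{-1}HD$. If \eqref{eq:est} applies to $i$, then $D_{ii}=1$ and
\[
 (1-H_{ii})(f_i-\hat f_i^\lm)=[(I-H)Df]_i-\sum_{j\ne i}H_{ij}D_{jj}(y_j-f_j).
\]
Let $V$ be the set of the remaining indices. Since $0\le H\le I$, we obtain
\begin{equation}\label{eq:Q}
 Q\le\frac4n\|(I-H)Df\|^2+\frac{4\sigma^2}n\rank\hat A_k+\frac1n\sum_{i\in V}f_i^2 .
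\end{equation}
In particular, $Q\le\frac5n\sum_if_i^2+4\sigma^2$ always holds.

Call an outcome \emph{good} if \eqref{eq:xi} and the conclusions of
Theorem~\ref{th:compl} hold. Under \eqref{eq:ninf} we also require
\eqref{eq:emp}. Given any one input, the other outcomes have probability at most
$3\cdot4^{-R}\le3\lm/n$. As $\|f_\rho\|_\rho\le1$, they contribute at most
$3(5+4\sigma^2)\lm/n$ to $\E Q$. This is covered by \eqref{eq:main}, because
$\lm\le\varphi(\lm)^2$.

For a good outcome, Theorem~\ref{th:compl}(a) and the identity
\[
 I-H=\bigl(I+(\hat M_k+I)^{-1}(M_k-\hat M_k)\bigr)(M_k+I)^{-1}
\]
give $\|(I-H)Df\|\le(1+c_1)\|(M_k+I)^{-1}Df\|$. Since $M_k=D\KK D/(n\lm)$,
\[
 \|(M_k+I)^{-1}Df\|^2\le(Df)^\top(M_k+I)^{-1}Df
 =\min_{g\in\Hcl_K}\Bigl\{\sum_iD_{ii}^2(f_i-g(x_i))^2+n\lm\|g\|_{\Hcl_K}^2\Bigr\}.
\]
We insert $g_\lm=(T+\lm I)^{-1}J_K^*f_\rho$ and use $D\le I$. The first term of
\eqref{eq:Q} then contributes at most $4(1+c_1)^2$ times
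\begin{equation}\label{eq:bias}
 \|f_\rho-g_\lm\|_\rho^2+\lm\|g_\lm\|_{\Hcl_K}^2
 \le\sup_{0\le t\le1}\frac{\lm\varphi(t)^2}{t+\lm}\le\varphi(\lm)^2 .
\end{equation}
The last step uses $\varphi(t)^2\le\max\{1,t/\lm\}\varphi(\lm)^2$.

By Theorem~\ref{th:compl}(c), $\rank\hat A_k\le3\Ncl_A(\lm)$, and $V$ is the set
of unresolved indices. By part (b), $|V|/n\le4bR\,\Ncl_A(\lm)/\mb$. Under
\eqref{eq:ninf}, part (b) and \eqref{eq:emp} show that $V$ is empty. The
functional $T\mapsto\trace T(T+\lm I)^{-1}$ is concave, so
$\E\Ncl_A(\lm)\le\Ncl(\lm)$. This proves Theorem~\ref{th:learn}.

We turn to the corollary. The rule $\hat\lm$ is symmetric in the indices and does
not use the labels, so \eqref{eq:Q} remains valid at $\hat\lm$. If $\lm_*=1$, the
crude bound on $Q$ suffices. Otherwise define good outcomes with $\lm=\lm_*$. For
these, all indices are resolved at $\lm_*$, and the rank there is at most
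$1+6\Ncl(\lm_*)\le7n\lm_*$. Hence $\hat\lm\le\lm_*$, and $\hat\lm$ is admissible.
In \eqref{eq:Q} the set $V$ is then empty, and the second term is at most
$28\sigma^2\lm_*$. The first term is bounded as before, by inserting $g_{\lm_*}$
and using \eqref{eq:bias} at $\lm_*$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

Constants may now depend on $s$ and $\gamma$. Put $\alpha=1-\gamma\ge s$. We use
that $\varphi(ut)^2\le u\varphi(t)^2$ for $u\ge1$.

\emph{Upper bounds.} If $m\le c\log^2n$, the zero estimator is within the
claimed bounds. So we may assume that $\mb$ is larger than any given constant.
For (a) take $R=\lceil\log_2n\rceil$. By \eqref{eq:class},
\[
 \lm_*\le2\max\bigl\{16\eta/\sqrt{\mb},\ (12b/\mb)^{1/\alpha},\ n^{-1/(1+s)}\bigr\}
 \le c\lm_m\log^cn,
\]
and Corollary~\ref{cor:one} applies. For (b) take $R=\lceil s^{-1}\log_2n\rceil$,
and let $\lm$ be the smallest power of two that is at least
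\[
 \max\bigl\{16\eta/\sqrt{\mb},\ (12b/\mb)^{1/\beta},\ n^{-1/(2r+s)}\bigr\}.
\]
The first two terms of \eqref{eq:main} are at most $c\lm^{2r}$. If
$\beta=\alpha$, then \eqref{eq:ninf} holds. If $\beta=2r+s$ and $|f_\rho|\le1$,
the last term is at most $R\lm^{2r}$. In both cases the risk is at most
$c\Psi_\beta\log^cn$.

\emph{Lower bounds.} Let $\lm,\theta\in(0,1]$, $a>0$ and an integer $N\ge1$
satisfy
\begin{equation}\label{eq:fam}
 N\theta\le1,\qquad N\le\lm^{-s},\qquad\lm^\alpha\le\theta,\qquad
 N\theta a^2\le\varphi(\lm)^2 .
\end{equation}
Take $X=\{0,\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$, with mass $\theta/2$ at
each nonzero point. Let
\[
 K(x,x')=\frac\lm\theta\langle x,x'\rangle,\qquad
 f_\rho(x)=\langle w,x\rangle,\quad w\in\{-a,a\}^N .
\]
Then $T=\lm I$ on a space of dimension $N$. For $t>0$,
\[
 \Ncl(t)=\frac{N\lm}{\lm+t}\le N\Bigl(\frac\lm t\Bigr)^s\le t^{-s},\qquad
 \Ncl_\infty(t)=\frac{\lm}{\theta(\lm+t)}\le\frac1\theta\Bigl(\frac\lm t\Bigr)^\alpha\le t^{-\alpha}.
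\]
Assumptions~\ref{ass:kernel} and~\ref{ass:source} also follow from
\eqref{eq:fam}.

If a uniformly random sign is estimated from data with densities $p_\pm$, the
mean squared error is at least
\begin{equation}\label{eq:aff}
 2\int\frac{p_+p_-}{p_++p_-}\ge\Bigl(\int\sqrt{p_+p_-}\Bigr)^2 .
\end{equation}
The affinity $\int\sqrt{p_+p_-}$ is multiplicative over independent observations.

\emph{Missing values.} Let $\theta=1/(2m)$ and $w=(a,\dots,a)$, with no noise of
either kind. Given $x_n\in\{\pm e_j\}$, the expected number of selected entries
$(n,i)$, $i<n$, with $x_i\in\{\pm e_j\}$ is at most $m\theta=1/2$. If there is no
such entry, the data do not depend on the sign of $x_n$. So the risk is at least
$N\theta a^2/2$.

The choice $N=1$, $\lm=\theta^{1/\alpha}$ and $a^2=\varphi(\lm)^2/\theta$ gives
$\Rcl\ge\varphi(m^{-1/\alpha})^2/c$. For $\Rcl_{\mathrm b}$ let
$\beta=\min\{\alpha,2r+s\}$ and choose
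\[
 \lm=\theta^{1/\beta},\qquad N=\lfloor\lm^{-s}\rfloor,\qquad
 a^2=\min\{1,\lm^{2r}/(N\theta)\}.
\]
Since $s\le\beta\le\alpha$, condition \eqref{eq:fam} holds. Moreover,
$N\theta\ge\lm^{\beta-s}/2\ge\lm^{2r}/2$. Hence
$\Rcl_{\mathrm b}\ge\lm^{2r}/4\ge m^{-2r/\beta}/c$.

\emph{Noisy values.} Let $\eta>0$, $N=\theta=1$, $\lm=\eta/(\pi\sqrt m)$ and
$w=a=\varphi(\lm)\le1$, with exact labels. Let the errors have the density
$\eta^{-1}\cos^2(\pi t/(2\eta))$ on $[-\eta,\eta]$. The derivative of its square
root has squared $L_2$ norm $\pi^2/(4\eta^2)$. Condition on the selected set and
on $x_1,\dots,x_{n-1}$. Changing the sign of $x_n$ shifts each off-diagonal entry
of row $n$ by $2\lm$ and affects no other observation. Each such entry has
affinity at least $1-1/(2m)$. By \eqref{eq:aff} and Jensen's inequality, the risk
is at least
\[
 a^2\bigl(1-1/(2m)\bigr)^{2m}\ge\varphi(\lm)^2/4\ge\varphi(\eta/\sqrt m)^2/(4\pi).
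\]

\emph{Noisy labels.} Let $\varphi(t)=t^r$, $\lm=n^{-1/(2r+s)}$,
$N=\lfloor\lm^{-s}\rfloor$, $\theta=1/N$ and $a=\lm^r$. Take standard Gaussian
label noise and independent uniform signs in $w$. Given $x_n\in\{\pm e_j\}$,
reveal all inputs and all coordinates of $w$ except $w_j$. Only the labels at
$\pm e_j$ are informative. Each has affinity $e^{-a^2/2}$, and their expected
number is at most $n/N$. So the risk is at least
$a^2e^{-a^2n/N}\ge e^{-2}n^{-2r/(2r+s)}$.

The first two constructions give the lower bound in (a), and all three together
give those in (b). \qed

\end{document}
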